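# Towards Optimal Cooperative Online Learning over Arbitrary Activations: The Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative online learning is a framework in which $m$ agents on a network serve one stream of losses. In each round one agent is activated and predicts, and only nearby agents see the feedback. For i.i.d. activations, the optimal regret over $T$ rounds is of order $\sqrt{\alpha T}$, where $\alpha$ is the independence number of the network. For arbitrary activations, the best known upper bound has the clique cover number in place of $\alpha$. The ratio of these two numbers can be nearly $m$.

We show that the right parameter is the Lovász number $\vartheta$. For $L$-Lipschitz convex losses on $\mathbb R^d$, subgradient feedback, and comparators of norm at most $R$, the minimax regret lies between $\frac2\pi RL\sqrt{\vartheta(T-m)}$ and $RL\sqrt{\vartheta T}$. In high dimension the factor $2/\pi$ can be dropped. The optimal algorithm is gradient descent with reciprocal weights. These weights create an implicit gossip whose average follows the centralized iterate no matter who is active. Reciprocity is also necessary: as $T\to\infty$, one-way links do not improve the rate.

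## I. Introduction

Cooperative online learning [1] models systems, such as sensor fields and fleets of servers, in which a request is answered by the agent that happens to receive it. That agent incurs a loss, and the feedback reaches its neighbors but travels no further. The agents do not control where requests arrive, and traffic is typically uneven and changes over time. We ask how much regret a given network must incur when nothing is assumed about the activations.

Cesa-Bianchi, Cesari and Monteleoni [1] proved that the optimal regret under i.i.d. activations is $\Theta(\sqrt{\alpha T})$. Under adversarial activations, they showed that agents who ignore the network structure can suffer linear regret. They obtained $O(\sqrt{\bar\chi T})$ by running a separate learner on each clique of a minimum clique cover. This leaves a gap between $\alpha$ and the clique cover number $\bar\chi$, which are of order $\log m$ and $m/\log m$ for almost all graphs. Extensions to partial feedback [2], [3] retain stochastic activations. The methods in [4], [5] allow arbitrary activations, but rely on feedback reaching distant agents after a delay. The method in [6] lets the active agent consult its neighbors before predicting. To our knowledge, the gap has remained open.

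Our method resembles an idea from federated learning. Xiang et al. [7] remove the bias caused by unknown, time-varying participation by returning the server's average only to the clients that contributed to it. The exchange becomes reciprocal and acts as an implicit gossip that conserves the mean of the models. Participation then enters the analysis only through a consensus error. They control this error with a spectral gap, which requires a lower bound on the participation probabilities. No such bound is available here. We instead choose the reciprocal weights so that the consensus error has a favorable sign.

**Contributions.**

- We propose *Reciprocal Gradient Descent* (RGD). Its regret is at most $RL\sqrt{\vartheta T}$ on every sequence of activations (Theorem 1). Since $\vartheta\le\bar\chi$, this is never worse than the clique cover bound, and it is polynomially better on almost all graphs.
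- We prove a matching lower bound for all algorithms (Theorem 2). It also holds in the original model of [1], so the rate $\sqrt{\alpha T}$ is unattainable there under adversarial activations, even when $\alpha=2$.
- We extend the characterization to directed networks, where only the reciprocal links matter asymptotically. We also find the exact minimax regret of every feedback pattern announced in advance, and show that the Euclidean geometry is essential.

## II. Problem Formulation

A network on the agents $[m]$ specifies who *hears* whom. Every agent hears itself. Two distinct agents are *neighbors* if each hears the other, and $G$ is the undirected graph of neighbors. The network is *symmetric* if it has no one-way links, as in [1].

In round $t=1,\dots,T$, the environment chooses an agent $i_t$ and a convex loss $f_t:\mathbb R^d\to\mathbb R$. Agent $i_t$ predicts $x_t\in\mathbb R^d$, and the environment returns a subgradient $g_t\in\partial f_t(x_t)$. Every agent that hears $i_t$ receives $(t,i_t,f_t,g_t)$. There is no other communication. The regret is

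$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{\|u\|\le R}\sum_{t=1}^T f_t(u),$$

where $\|\cdot\|$ is the Euclidean norm. The minimax regret $V_T$ is the infimum over algorithms of the supremum over environments of $\mathbb E[\mathrm{Reg}_T]$.

In [1], predictions must lie in the comparator set, and the loss is shared without $g_t$. Both differences favor our learner, so our lower bounds apply to that model unchanged. Corollary 1 treats constrained predictions.

We write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$.

## III. A Case Study on the Failure of Unweighted Sharing

The natural algorithm treats every gradient it hears as its own.

> **Algorithm 1: Unweighted sharing**
>
> Each agent $j$ initializes $x_j^1=0$. For $t=1,\dots,T$:
> 1. Agent $i_t$ predicts $x_t=x^t_{i_t}$.
> 2. Each agent $j$ that hears $i_t$ sets $x_j^{t+1}=x_j^t-\eta g_t$.
> 3. All other agents keep their models.

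The following variant of the counterexample in [1] applies to every symmetric network that is not a disjoint union of cliques.

**Proposition 1.** *Suppose the network is symmetric and $G$ contains an induced path on three vertices. Let $d=R=L=1$ and $3\mid T$. There are activations and linear losses on which Algorithm 1 has $\mathrm{Reg}_T\ge T/3$ for every $\eta\ge0$.*

The proof is in the Appendix. It expresses the total loss through the quadratic form of $I+A$, where $A$ is the adjacency matrix of $G$. This form is indefinite, and the environment pushes the gradients along a negative direction.

## IV. Algorithm: RGD

We use the following results of Lovász [8]:

$$\vartheta(G)=\min\big\{\lambda_{\max}(M):\ M=M^\top,\ M_{ij}=1\text{ unless }i,j\text{ are neighbors}\big\},\tag{1}$$

$$\vartheta(G)=\max\big\{\mathbf 1^\top B\mathbf 1:\ B\succeq0,\ \operatorname{tr}B=1,\ B_{ij}=0\text{ if }i,j\text{ are neighbors}\big\},\tag{2}$$

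and $\alpha\le\vartheta\le\bar\chi$. In (1), the constraint includes $M_{ii}=1$. Fix optimal $M$ and $B$, and define

$$W=\vartheta I-M+J,\qquad q_i=B_{ii}.$$

> **Algorithm 2: RGD**
>
> Each agent $j$ initializes $x_j^1=0$. For $t=1,\dots,T$:
> 1. Agent $i_t$ predicts $x_t=x^t_{i_t}$.
> 2. Each $j$ that equals $i_t$ or is a neighbor of $i_t$ sets $x_j^{t+1}=x_j^t-\eta W_{ji_t}g_t$.
> 3. All other agents keep their models.

An agent now listens only to agents that listen to it, and with the same weight. Updates driven by an interaction matrix are familiar from multitask learning [9], and $\vartheta$ has been linked to kernel methods in [10].

**Implicit gossiping among neighbors.** The weights have the following properties.

**Lemma 1 (Mixing Matrix).** *The matrix $W$ is symmetric, $W_{ii}=\vartheta$, $W_{ij}=0$ for distinct non-neighbors, and $W\succeq J$. Moreover, $q$ is a probability vector and $Wq=\mathbf 1$.*

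Thus $P=W\operatorname{diag}(q)$ has unit row sums and is reversible with respect to $q$. It is a gossip matrix whose entries may be negative. When $q_{i_t}>0$, a round of RGD amounts to a local step $-\eta g_t/q_{i_t}$ that is then spread by $P$. On a disjoint union of cliques, $P$ can be taken to average within each clique, which is the averaging step of [7].

Let $\bar x^t=\sum_jq_jx_j^t$. By Lemma 1, for every sequence of activations,

$$x_t=-\eta\sum_{s<t}W_{i_ti_s}g_s,\qquad \bar x^t=-\eta\sum_{s<t}g_s.\tag{3}$$

The average therefore follows centralized gradient descent, although in general no agent can compute it.

**Remark 1.** The weights are computed once from the semidefinite program (1), whereas finding a minimum clique cover is NP-hard. An exact solution is not needed: any feasible $M$ gives Theorem 1 with $\lambda_{\max}(M)$ in place of $\vartheta$.

## V. Regret Results

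### A. Assumptions

**Assumption 1 (Losses).** Each $f_t$ is convex and $L$-Lipschitz.

**Assumption 2 (Algorithms).** The agents know the network, $T$, $R$ and $L$, and may share a random seed. A prediction is a measurable function of the seed and the feedback received so far, and is integrable over the seed.

Our upper bounds hold on every sample path, so the environment may be adaptive. Our lower bounds use linear losses drawn before the game and a schedule of activations announced to all agents.

### B. Results

All proofs are in the Appendix. The first two lemmas hold for arbitrary vectors $g_t$, with $x_t$ and $\bar x^t$ given by (3).

**Lemma 2 (Descent Lemma).** *For every $u\in\mathbb R^d$,*

$$\sum_t\langle g_t,\bar x^t-u\rangle\le\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2.$$

**Lemma 3 (Consensus Error).** *For every symmetric $W\succeq J$,*

$$\sum_t\langle g_t,x_t-\bar x^t\rangle\le\frac\eta2\sum_t(W_{i_ti_t}-1)\|g_t\|^2.$$

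**Remark 2.** The models need not be close to their average. Lemma 3 holds because their disagreement contributes a nonpositive quadratic form, up to diagonal terms.

**Theorem 1.** *On any network, RGD with $\eta=R/(L\sqrt{\vartheta T})$ satisfies*

$$\mathrm{Reg}_T\le RL\sqrt{\vartheta T}.$$

Constraints can be handled by the reduction of Cutkosky [11].

**Corollary 1.** *Let $\mathcal X$ be a nonempty closed convex subset of the ball of radius $R$. Let the active agent predict the projection $y_t$ of $x_t$ onto $\mathcal X$, take $g_t\in\partial f_t(y_t)$, and share*

$$\tilde g_t=g_t-\min\{\langle g_t,\nu_t\rangle,0\}\,\nu_t,$$

*where $\nu_t$ is the unit vector along $x_t-y_t$, or $0$ if $x_t=y_t$. Then RGD run on the vectors $\tilde g_t$ has regret at most $RL\sqrt{\vartheta T}$ against $\mathcal X$.*

We turn to lower bounds. A *feedback pattern* is a graph $H$ on the rounds $[T]$, in which $s<t$ are adjacent if the prediction in round $t$ may use the feedback of round $s$. Every schedule induces such a pattern. Define

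$$\sigma(H)=\max\big\{\mathbf 1^\top C\mathbf 1:\ C\succeq0,\ C_{tt}=1,\ C_{st}=0\text{ on the edges of }H\big\}.\tag{4}$$

Set $\gamma=1$ if $d\ge T$, and $\gamma=\max\{2/\pi,\,1-1/d\}$ otherwise.

**Lemma 4 (Unpredictable Losses).** *Under the pattern $H$, every algorithm has expected regret at least $\gamma RL\sqrt{\sigma(H)}$ on some sequence of $L$-Lipschitz linear losses.*

This extends the orthogonal-gradient adversary for a single learner [12]. Here a gradient needs to be orthogonal only to those that its agent has seen. One-way links require one more tool.

**Lemma 5 (Nearly Symmetric Triangular Matrices).** *Fix $\beta\in(0,1)$. For each $K$ there is a strictly lower triangular $F\in\mathbb R^{K\times K}$ such that $F_\pm=(F\pm F^\top)/2$ satisfy*

$$-\beta I\preceq F_+\preceq I,\qquad\|F_-\|_{\mathrm{op}}\le4\beta.$$

*Moreover, $\mathbf 1^\top F\mathbf 1/K$ lies in $[0,1]$ and tends to $1$ as $K\to\infty$.*

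That a large triangular matrix can be nearly Hermitian is a classical phenomenon; see [13].

**Theorem 2.**

*(a) On a symmetric network, for every $T>m$,*

$$\gamma RL\sqrt{\vartheta(T-m)}\le V_T\le RL\sqrt{\vartheta T}.$$

*If $G$ is vertex-transitive, $m\mid T$ and $d\ge T$, then $V_T=RL\sqrt{\vartheta T}$.*

*(b) On any fixed network, as $T\to\infty$ and uniformly in $d$,*

$$(1-o(1))\,\gamma RL\sqrt{\vartheta T}\le V_T\le RL\sqrt{\vartheta T}.$$

The same tools cover delays and time-varying links, provided that they are announced.

**Proposition 2.** *If the pattern $H$ is known in advance and $d\ge T$, the minimax regret is exactly $RL\sqrt{\sigma(H)}$.*

The clique cover bound holds in every mirror descent geometry. The bound in terms of $\vartheta$ does not.

**Proposition 3.** *For $m=4^k$ there is a symmetric network with $\vartheta\le\sqrt m$ and the following property. In prediction with $2m$ experts and losses in $[-1,1]$, every algorithm has worst-case expected regret at least $\sqrt{mT/2}$ whenever $T/m$ is an odd integer.*

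**Remark 3.**

1. **On the source of difficulty.** The proof of Theorem 2(a) fixes only how often each agent is active, and works for any order. The cost comes from letting the losses depend on who is active. This dependence is absent when activations are i.i.d. and the losses are fixed beforehand.
2. **On one-way links.** RGD discards all feedback from one-way links. By Theorem 2(b), this loses at most the factor $1/\gamma$ asymptotically, and nothing when $d\ge T$. Our proof needs a horizon exponential in $m$, so such links may still help over shorter horizons.
3. **On consulting neighbors.** Suppose the active agent may first request one vector from each neighbor, as in [6]. Each agent can store the gradient sum of each of its neighbors. Assigning a common neighbor to every pair at distance two then implements RGD on $G^2$, with regret at most $RL\sqrt{\vartheta(G^2)T}$. Closed neighborhoods are cliques of $G^2$, so $\vartheta(G^2)$ is at most the domination number of $G$. On the $\sqrt m\times\sqrt m$ rook's graph, these two numbers are $1$ and $\sqrt m$.
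4. **On what remains open.** If predictions are confined to the ball and only the raw losses are shared, Theorem 2 raises the lower bound from $\alpha$ to $\vartheta$, but we have no matching algorithm. Corollary 1 requires sharing $\tilde g_t$, and our lower bounds do not cover messages composed by the agents. We also do not determine the right parameter for experts.

## VI. Examples

**Regular graphs.** Let $G$ have degree $k\ge1$ and least adjacency eigenvalue $-\lambda$. Then $W=\frac m{k+\lambda}(A+\lambda I)\succeq J$, so Lemmas 2 and 3 give regret at most $RL\sqrt{m\lambda T/(k+\lambda)}$. The only change to Algorithm 1 is that an agent weighs its own gradient $\lambda$ times as much as a neighbor's. On the 5-cycle this is exactly optimal: $V_T=5^{1/4}RL\sqrt T$ when $5\mid T$ and $d\ge T$.

**Separations.** Each of the two earlier bounds can be off by a polynomial factor.

| Network | $\alpha$ | $\vartheta$ | $\bar\chi$ |
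|---|---|---|---|
| 5-cycle [8] | $2$ | $\sqrt5$ | $3$ |
| $G(m,1/2)$, with high probability [14] | $\Theta(\log m)$ | $\Theta(\sqrt m)$ | $\Theta(m/\log m)$ |
| Alon's graphs [15] | $2$ | $\Theta(m^{1/3})$ | $\Omega(m^{1/3})$ |
| Sign vectors | $\le\log_2m$ | $\le\log_2m$ | $m^{\Omega(1)}$ |

In the last row the agents are the vectors in $\{\pm1\}^k$ with $4\mid k$, and two agents are neighbors unless they are orthogonal. One may take $W_{ij}=\langle i,j\rangle^2/k$, since $W-J$ is then the Gram matrix of the matrices $(ii^\top-I)/\sqrt k$. The bound on $\bar\chi$ follows from Frankl and Rödl [16]: a set of such vectors with no orthogonal pair has size at most $(2-\varepsilon)^k$ for an absolute $\varepsilon>0$.

**Tournaments.** If every pair of agents is linked in exactly one direction, then $G$ has no edges and $\vartheta=m$. The asymptotic rate is that of agents who never communicate.

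## Appendix: Proofs and Auxiliary Results

Let $S_i=\sum_{t:\,i_t=i}g_t$. For every symmetric $E\in\mathbb R^{m\times m}$, expanding the right side shows that

$$-\sum_t\sum_{s<t}E_{i_ti_s}\langle g_s,g_t\rangle=\frac12\sum_tE_{i_ti_t}\|g_t\|^2-\frac12\sum_{i,j}E_{ij}\langle S_i,S_j\rangle.\tag{5}$$

**Proof of Proposition 1.** Let $T=3n$, and activate each agent of the path $n$ times. Use $f_t(x)=x$ at the two endpoints and $f_t(x)=-x$ at the center. Then $S^\top(I+A)S=3n^2-4n^2=-n^2$. By (5) with $E=I+A$, the total loss of Algorithm 1 is $\frac\eta2(3n+n^2)\ge0$. The comparator $u=-1$ has total loss $-n$. ∎

**Proof of Lemma 1.** The symmetry and the stated entries of $W$ follow from the constraints in (1). Also, $W-J=\vartheta I-M\succeq0$. The vector $q$ is a probability vector because $B\succeq0$ and $\operatorname{tr}B=1$.

For $i\ne j$, at least one of $W_{ij}$ and $B_{ij}$ vanishes. Hence $(WB)_{ii}=\vartheta q_i$, and

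$$\operatorname{tr}\big((W-J)B\big)=\vartheta-\mathbf 1^\top B\mathbf 1=0.$$

Both factors are positive semidefinite, so $WB=JB$. Comparing diagonals gives $\vartheta q=B\mathbf 1$. Therefore $Wq=WB\mathbf 1/\vartheta=JB\mathbf 1/\vartheta=\mathbf 1$. ∎

**Proof of Lemma 2.** Let $v=\sum_tg_t$. By (3) and (5) with $E=J$, the left side equals

$$\frac\eta2\sum_t\|g_t\|^2-\frac\eta2\|v\|^2-\langle v,u\rangle.$$

The last two terms sum to at most $\|u\|^2/(2\eta)$. ∎

**Proof of Lemma 3.** Let $E=W-J\succeq0$. By (3), the left side is $\eta$ times the left side of (5). The sum $\sum_{i,j}E_{ij}\langle S_i,S_j\rangle$ is the inner product of two positive semidefinite matrices, so it is nonnegative. ∎

**Proof of Theorem 1.** By convexity, $f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle$. Adding Lemmas 2 and 3 gives, for $\|u\|\le R$,

$$\sum_t\langle g_t,x_t-u\rangle\le\frac{R^2}{2\eta}+\frac{\eta L^2}2\sum_tW_{i_ti_t}.\tag{6}$$

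Substitute $W_{ii}=\vartheta$ and the value of $\eta$. ∎

**Proof of Corollary 1.** We have $\|\tilde g_t\|\le\|g_t\|\le L$, so (6) applies to the vectors $\tilde g_t$. It suffices to show that $\langle g_t,y_t-u\rangle\le\langle\tilde g_t,x_t-u\rangle$ for $u\in\mathcal X$.

If $\langle g_t,\nu_t\rangle\ge0$, then $\tilde g_t=g_t$ and $\langle g_t,x_t-y_t\rangle\ge0$, which gives the claim. Otherwise $\tilde g_t\perp\nu_t$, and

$$\langle\tilde g_t,x_t-u\rangle=\langle\tilde g_t,y_t-u\rangle=\langle g_t,y_t-u\rangle+|\langle g_t,\nu_t\rangle|\,\langle\nu_t,y_t-u\rangle.$$

The last factor is nonnegative because $y_t$ is the projection of $x_t$. ∎

**Proof of Lemma 4.** We use losses $f_t=\langle g_t,\cdot\rangle$ drawn before the game, so the feedback of round $s$ reveals only $g_s$.

*Reduction.* Replacing each prediction by its mean over the seed preserves both the feedback pattern and the expected regret on every fixed sequence. We may therefore assume that the algorithm is deterministic.

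We may also assume that its regret is at most some finite $r$ on all such sequences. Choose $g_t$ of norm $L$ along $x_t$, set all later gradients to zero, and compare with $u=0$. This gives $L\|x_t\|\le r+L\sum_{s<t}\|x_s\|$. By induction the predictions are uniformly bounded, so all expectations below exist.

Let $b_1,\dots,b_T\in\mathbb R^T$ be unit vectors whose Gram matrix attains (4). Then $\|\sum_tb_t\|=\sqrt{\sigma(H)}$, and $b_t\perp b_s$ whenever round $s$ is visible in round $t$.

*The case $d\ge T$.* Embed the $b_t$ in $\mathbb R^d$. Let $U$ be a Haar-distributed orthogonal matrix, and set $g_t=LUb_t$. Replacing $U$ by $U(I-2b_tb_t^\top)$ preserves its law and every gradient visible in round $t$, while it negates $g_t$. Hence $\mathbb E\langle g_t,x_t\rangle=0$. The best comparator has total loss $-R\|\sum_tg_t\|=-RL\sqrt{\sigma(H)}$.

*General $d$.* We use Gaussian rounding as in [17]. Let $e$ be the unit vector along $\sum_tb_t$, and let $\rho_t=\langle b_t,e\rangle$. Each $\rho_t$ is nonnegative, since otherwise negating $b_t$ would give a feasible matrix of larger value in (4). Also, $\sum_t\rho_t=\sqrt{\sigma(H)}$.

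Let $\Gamma\in\mathbb R^{d\times T}$ have independent standard normal entries. Put $h(z)=z/\|z\|$ and $g_t=Lh(\Gamma b_t)$. By orthogonality, $\Gamma b_t$ is independent of the family of all $\Gamma b_s$ visible in round $t$. Thus again $\mathbb E\langle g_t,x_t\rangle=0$.

Let $z$ be a standard normal vector in $\mathbb R^d$, and let $h_k$ be the Hermite component of $h$ of degree $k$. By rotational symmetry, $h_1(z)=(\mathbb E\|z\|/d)\,z$. Therefore

$$\mathbb E\langle h(\Gamma b_t),h(\Gamma e)\rangle=\sum_{k\ge0}\rho_t^k\,\mathbb E\|h_k(z)\|^2\ge\rho_t\frac{(\mathbb E\|z\|)^2}d.$$

Jensen's inequality applied to $(|z_1|,\dots,|z_d|)$ gives $(\mathbb E\|z\|)^2\ge2d/\pi$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|z\|\le1$, and so $(\mathbb E\|z\|)^2\ge d-1$. Hence the comparator $u=-Rh(\Gamma e)$ has expected total loss at most $-\gamma RL\sqrt{\sigma(H)}$.

In both cases the bound holds on average over the losses, and hence for some fixed sequence. ∎

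**Proof of Lemma 5.** Write

$$\varphi(z)=1-(1-z)^\beta=\sum_{j\ge1}c_jz^j.$$

The binomial series gives $c_j\ge0$, and letting $z\uparrow1$ gives $\sum_jc_j=1$. Set $F_{kl}=c_{k-l}$ for $k>l$, and $F_{kl}=0$ otherwise. The $k$-th row sum is $\sum_{j<k}c_j$, which increases to $1$. This proves the last claim.

For every unit vector $y\in\mathbb C^K$,

$$y^*Fy=\frac1{2\pi}\int_0^{2\pi}\varphi(e^{\mathrm i\omega})\Big|\sum_ky_ke^{\mathrm ik\omega}\Big|^2d\omega,$$

which is an average of values of $\varphi$ on the unit circle. On that circle, $1-z$ has modulus at most $2$ and nonnegative real part. So $(1-z)^\beta$ has modulus at most $2^\beta\le1+\beta$ and argument at most $\beta\pi/2$ in absolute value. It follows that

$$-\beta\le\operatorname{Re}\varphi\le1,\qquad|\operatorname{Im}\varphi|\le\pi\beta\le4\beta.$$

The real and imaginary parts of $y^*Fy$ are the quadratic forms of the Hermitian matrices $F_+$ and $F_-/\mathrm i$. This gives both bounds. ∎

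**Proof of Theorem 2.** The upper bounds are Theorem 1. By Lemma 4, it remains to construct schedules and feasible matrices for (4).

*Part (a).* Let $\tau=T-m$. Since $\sum_i\lceil\tau q_i\rceil\le T$, there are integers $n_i\ge\tau q_i$ that sum to $T$. Take any schedule that activates agent $i$ exactly $n_i$ times, and define

$$C^0_{st}=\frac{\tau B_{i_si_t}}{n_{i_s}n_{i_t}}.$$

This matrix is positive semidefinite. An agent with $n_i=0$ has $B_{ii}=0$, and hence a zero row in $B$. Therefore $\mathbf 1^\top C^0\mathbf 1=\tau\vartheta$.

The diagonal block of $C^0$ that belongs to an agent with $n_i>0$ has all entries equal to $\tau q_i/n_i^2$. Its largest eigenvalue is $\tau q_i/n_i\le1$. Replacing each such block by the identity thus adds a positive semidefinite matrix. The resulting matrix $C$ satisfies

$$C\succeq0,\qquad C_{tt}=1,\qquad\mathbf 1^\top C\mathbf 1\ge\tau\vartheta,\tag{7}$$

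and $C_{st}=0$ whenever $s\ne t$ and the agents $i_s,i_t$ hear each other. On a symmetric network, $C$ is therefore feasible for (4).

If $G$ is vertex-transitive, averaging $B$ over the automorphisms of $G$ makes $q$ uniform. When $m\mid T$, the same construction then works with $\tau=T$ and $n_i=T/m$.

*Part (b).* Fix $N>m$ and $0<\beta<1/N$. Take the schedule $i_1,\dots,i_N$ and the matrix $C$ constructed above for the graph $G$ and horizon $N$. Put

$$O=C-I,\qquad Z_{st}=O_{st}\big(\mathbb 1\{i_t\text{ hears }i_s\}-\mathbb 1\{i_s\text{ hears }i_t\}\big).$$

Repeat the schedule for $K$ phases, and let $(s,k)$ denote round $s$ of phase $k$. With $F$ from Lemma 5, define

$$Q=O\otimes F_++Z\otimes F_-,\qquad C'=I+\frac Q{1+4N\beta}.$$

Both $Z$ and $F_-$ are antisymmetric, so $Q$ is symmetric. Its diagonal is zero.

*Checking the zeros.* Suppose that $(s,k)$ precedes $(t,l)$ and that $i_t$ hears $i_s$. If $i_s$ also hears $i_t$, then $O_{st}=Z_{st}=0$. Otherwise $Z_{st}=O_{st}$, and the corresponding entry of $Q$ is $O_{st}F_{kl}$. This vanishes because $k\le l$.

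*Checking positivity.* The eigenvalues of $O$ lie in $[-1,N]$, and those of $F_+$ lie in $[-\beta,1]$. Since $N\beta<1$, we get $O\otimes F_+\succeq-I$. The entries of $Z$ are at most $1$ in absolute value, so $\|Z\otimes F_-\|_{\mathrm{op}}\le4N\beta$. Hence $C'\succeq0$, and $C'$ is feasible for (4).

*Computing the value.* Let

$$\kappa=\frac{\mathbf 1^\top F\mathbf 1}{K(1+4N\beta)}\in[0,1].$$

Since $\mathbf 1^\top Z\mathbf 1=0$, (7) gives

$$\mathbf 1^\top C'\mathbf 1=K\big[(1-\kappa)N+\kappa\,\mathbf 1^\top C\mathbf 1\big]\ge K\kappa\,\vartheta(N-m).$$

For a general horizon $T$, take $K=\lfloor T/N\rfloor$, append arbitrary activations, and pad $C'$ with an identity block. The resulting patterns $H_T$ satisfy

$$\liminf_{T\to\infty}\frac{\sigma(H_T)}T\ge\frac{\vartheta\,(1-m/N)}{1+4N\beta}.$$

Let $\beta\to0$ and then $N\to\infty$. The construction does not depend on $d$. ∎

**Proof of Proposition 2.** The lower bound is Lemma 4. Program (4) is bounded and has the strictly feasible point $C=I$. By semidefinite duality, there is a symmetric $T\times T$ matrix $W\succeq J$ with $\operatorname{tr}W=\sigma(H)$ that vanishes on distinct non-adjacent rounds.

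Treat each round as a separate agent, and predict $x_t=-\eta\sum_{s<t}W_{ts}g_s$. This uses only visible feedback. By (6), the regret is at most $R^2/(2\eta)+\eta L^2\sigma(H)/2$. Take $\eta=R/(L\sqrt{\sigma(H)})$. ∎

**Proof of Proposition 3.** We use the symplectic graphs, which are known to separate $\vartheta$ from rank bounds over finite fields [18]. Identify the agents with $\mathbb F_2^{2k}$, and let

$$\omega(i,j)=\sum_{l=1}^k(i_lj_{k+l}+i_{k+l}j_l)\in\mathbb F_2.$$

Agents $i$ and $j$ are neighbors if $\omega(i,j)=1$. The matrix $M_{ij}=(-1)^{\omega(i,j)}$ is feasible for (1) and satisfies $M^2=mI$. Hence $\vartheta\le\sqrt m$.

The experts are the $2m$ affine functions $a:\mathbb F_2^{2k}\to\mathbb F_2$. Activate each agent $n=T/m$ times. Draw an expert $a^*$ uniformly. Independently for each agent $i$, draw $\xi_i$ uniformly from the vectors in $\{\pm1\}^n$ with positive sum. Let $y_i=(-1)^{a^*(i)}\xi_i$. In the $l$-th activation of agent $i$, expert $a$ has loss $-(-1)^{a(i)}y_{il}$.

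Adding the affine function $1+\omega(i,\cdot)$ to $a^*$ flips $a^*(i)$ and preserves $a^*(j)$ for every neighbor $j$ of $i$. So $a^*(i)$ is a fair bit, independent of the neighbors' bits and of all the $\xi_j$. Since $n$ is odd, $y_i$ is uniform on $\{\pm1\}^n$ and independent of the neighbors' vectors $y_j$.

Each $y_{il}$ is therefore a fair sign given everything agent $i$ has seen, and every algorithm has expected total loss $0$. Expert $a^*$ has total loss $-\sum_{i,l}\xi_{il}$. Each sum $\sum_l\xi_{il}$ is distributed as the absolute value of a sum of $n$ independent fair signs. By Khintchine's inequality, its mean is at least $\sqrt{n/2}$. The expected regret is thus at least $m\sqrt{n/2}=\sqrt{mT/2}$. ∎
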